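# The Total Matching Polytope of complete bipartite graphs: a proof by one exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the complete and non-redundant description of the Total Matching Polytope of $K_{r,s}$. One exchange along an alternating path shows that, in every non-basic facet, the coefficient of an edge is the smaller of the coefficients of its ends. A dimension count then leaves room for at most two positive coefficient values. The description we prove is that of Faenza and Ferrarini. The shorter list first announced by Ferrarini is complete exactly when the graph does not contain $K_{3,4}$.

## 1. Introduction

The *elements* of a simple graph $G=(V,E)$ are the members of $D=V\cup E$. An element *covers* a vertex $u$ if it is $u$ itself or an edge incident to $u$. A set $T\subseteq D$ is a *total matching* if it covers no vertex twice and $T\cap V$ is a stable set. The *Total Matching Polytope* is
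$$P_T(G):=\operatorname{conv}\{\chi[T] : T \text{ is a total matching of } G\}\subseteq\mathbb R^{D},$$
where $\chi[T]$ is the characteristic vector of $T$.

The study of this polytope began with Ferrarini and Gualandi [4]. In [3], Ferrarini describes it for trees and introduces the balanced and the non-balanced lifted biclique inequalities. The final theorem of that paper [3, Theorem 4] asserts that these, together with the basic inequalities, describe $P_T(K_{r,s})$. **With the lifted inequalities as defined in [3], this assertion is false in general.** We give a counterexample for $K_{3,4}$ in Section 4.

In [2], Faenza and Ferrarini enlarge the lifted family and obtain the correct form of the theorem [2, Theorem 2]. Their additional inequalities define facets, so the failure of the earlier list is implicit in their work. Their proof is the only one we know. It describes two faces of the polytope through perfect graphs and combines them by Balas' theorem on unions of polytopes [1]. It then projects the resulting extended formulation, by a case analysis of the extreme rays of the projection cone.

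We work instead with the total matchings lying on a given facet. This strategy, including the use of alternating paths, comes from Lovász's proof of the matching polytope theorem [5].

**Our contributions.**

- We give a new proof of the description of $P_T(K_{r,s})$. It uses only the standard characterization of facets recalled below. It needs no extended formulation, projection, linear programming duality or integrality theorem.
- We determine the values of $r,s$ for which the statement in [3] holds as written.

**Outline.** Section 2 treats the basic inequalities and, briefly, trees. Section 3 recalls the biclique inequalities and verifies that they define facets. The results of these two sections are known, and we prove them to be self-contained. The new argument is in Section 4, and Section 5 concludes.

**Notation.** We write $z=(x,y)$, with $x$ indexed by $V$ and $y$ by $E$, and $z(C):=\sum_{d\in C}z_d$. The set of edges at $v$ is $\delta(v)$. A total matching *misses* a vertex if it does not cover it. Given a valid inequality $c^{\top}z\le\gamma$, we call $c_d$ the *weight* of $d$, and a total matching $T$ *tight* if $c(T)=\gamma$.

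The polytope $P_T(G)$ contains the origin and the unit vectors, so it is full-dimensional. Hence a complete and non-redundant description consists of one inequality for each facet. Moreover, a valid inequality $c^{\top}z\le\gamma$ with $c\neq0$ defines a facet if and only if

> **(F)** every linear equation satisfied by all tight total matchings is a multiple of $c^{\top}z=\gamma$.

## 2. Basic inequalities and Trees

The *basic inequalities*, valid for every graph, are
$$x_v+y(\delta(v))\le 1\qquad \forall v\in V, \tag{1}$$
$$x_v+x_w+y_{vw}\le 1\qquad \forall vw\in E, \tag{2}$$
$$z_d\ge 0\qquad \forall d\in D. \tag{3}$$

Each inequality (3) satisfies (F), since the empty set and all singletons other than $\{d\}$ are tight. If $G$ is bipartite and $v$ has degree at least two, then (1) also satisfies (F). Indeed, the singletons in $\{v\}\cup\delta(v)$ are tight. Any other element covers at most one neighbour of $v$, and so forms a tight pair with some edge of $\delta(v)$. If $v$ has degree one, then (1) follows from (2) and (3).

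**Proposition 1.** *Let $c^{\top}z\le\gamma$ define a facet of $P_T(G)$ that is not defined by (1) or (3). Then every element belongs to some tight total matching, and every vertex is missed by some tight total matching. Moreover, $c\ge0$ and $\gamma>0$.*

**Proof.** If one of the first two claims failed, the facet would lie in a proper face defined by (3) or (1), and would therefore equal it. Deleting $d$ from a tight total matching that contains it gives $c_d\geq 0$. Finally, $\gamma\ge\max_d c_d>0$. ∎

For trees, the usual simplicial vertex argument for chordal graphs now gives the description. It is not used later.

**Theorem 1** ([3]). *If $G$ is a tree, then (1)–(3) describe $P_T(G)$.*

**Proof.** Take a facet as in Proposition 1. Root the tree, and let the depth of an edge be the average of the depths of its ends. Let $d$ be a deepest element of positive weight. If $d$ is a vertex with parent $u$, put $C=\{d,u,ud\}$. Otherwise $d$ is the root $u$ or an edge with upper end $u$, and we put $C=\{u\}\cup\delta(u)$.

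The set $C$ contains $d$ and all elements of positive weight adjacent to $d$. A total matching disjoint from $C$ is therefore not tight: we could delete its elements of weight zero and add $d$. So the facet is defined by the basic inequality $z(C)\le1$. ∎

## 3. Facet-defining biclique inequalities

A *biclique* $(A,B)$ is a pair of disjoint nonempty stable sets such that every vertex of $A$ is adjacent to every vertex of $B$. For vertex sets $A,B$, let $D(A,B)$ consist of $A$, $B$ and the edges between them.

If $|A|=|B|$, the *balanced biclique inequality* is
$$z(D(A,B))\le |A|. \tag{4}$$
For $|A|=1$ this is (2).

If $|A|<|B|$, choose $A_1\subseteq A$ and $B_1\subseteq B$ such that
$$|B_1|<|A_1|<|A|,\qquad\text{and}\qquad |A_1|=1\ \text{ if } B_1=\emptyset. \tag{5}$$
The *non-balanced lifted biclique inequality* is
$$z(D(A,B))+\mu\, z(D(A_1,B_1))\le |A|+\mu|A_1|,\qquad \mu:=\frac{|B|-|A|}{|A_1|-|B_1|}. \tag{6}$$
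This is the family of [2], whose parameter $\beta$ equals $1+\mu$. The family of [3] is the case $B_1=\emptyset$.

The following verification is essentially that of [2, 3].

**Proposition 2.** *Inequalities (4) and (6) are valid for $P_T(G)$. Inequality (4) always defines a facet, and (6) does so if $G$ is bipartite.*

**Proof.** Write the inequality as $c^{\top}z\le\gamma$. In both cases $c(A)=c(B)=\gamma$, and $c_{vw}=\min\{c_v,c_w\}$ for every edge $vw$. A total matching $T$ is disjoint from $A$ or from $B$, say from $B$. Its elements of positive weight then cover distinct vertices of $A$, and each weighs at most as much as the vertex of $A$ it covers. Hence $c(T)\le c(A)=\gamma$.

To check (F), suppose that $\lambda(T)=\lambda_0$ for all tight $T$. Note that $A$ and $B$ are tight. An edge outside $D(A,B)$ can be added to $A$ or to $B$. The same holds for a vertex outside $D(A,B)$ if $G$ is bipartite. In the balanced case, such a vertex can always be added to a perfect matching of the biclique, which is tight. Thus $\lambda$ vanishes outside $D(A,B)$.

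Every edge $e$ of the biclique has an end $u$ with $c_u=c_e$. For any such end, replacing $u$ by $e$ in the side containing $u$ gives a tight total matching, so $\lambda_e=\lambda_u$. The vertices of any given positive weight induce a connected graph; for (6), this follows from (5). Hence $\lambda_d$ depends only on $c_d$, which proves (F) for (4).

For (6), we obtain $\lambda^{\top}z=a\,z(D(A,B))+b\,z(D(A_1,B_1))$ for some $a,b$. Then $\lambda(A)=\lambda(B)$ gives $b=\mu a$, and so $(\lambda,\lambda_0)=a(c,\gamma)$. ∎

## 4. Complete description of Complete Bipartite Graphs

Let $G=K_{r,s}$, where $r,s\ge1$, have sides $R$ and $S$. Every total matching is disjoint from $R$ or from $S$. Fix an inequality $c^{\top}z\le\gamma$ defining a facet that is not defined by (1) or (3).

**Lemma 1.** *For all $v\in R$ and $w\in S$ we have $c_{vw}\le\min\{c_v,c_w\}$.*

**Proof.** By symmetry it suffices to prove $c_{vw}\le c_v$. By Proposition 1, there are tight total matchings $T$ containing $v$ and $T'$ missing $w$. Since $v\in T$, we have $T\cap S=\emptyset$.

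Consider the graph on $V$ formed by the edges of $T$ and $T'$. As $T'$ misses $w$, the component of $w$ is an alternating path starting at $w$, possibly with no edges. It enters each of its vertices in $R$ by an edge of $T$, and each of its vertices in $S\setminus\{w\}$ by an edge of $T'$. Consequently, no vertex of the path belongs to $T$ or to $T'\cap S$.

Let $Q$ be the set of vertices and edges of the path, and put
$$T_1:=(T\setminus Q)\cup(T'\cap Q),\qquad T_2:=(T'\setminus Q)\cup(T\cap Q).$$
Neither set covers a vertex twice, because the path is a whole component. Also $T_1\cap V\subseteq R$ and $T_2\cap V\subseteq T'$, so both are total matchings. Their weights add up to $2\gamma$, so both are tight.

Now $T_1$ contains $v$ and misses $w$. Replacing $v$ by $vw$ in $T_1$ gives a total matching of weight $\gamma-c_v+c_{vw}$, and therefore $c_{vw}\le c_v$. ∎

**Lemma 2.**

*(a) Let $T$ be a tight total matching disjoint from $S$. Then $T$ covers every vertex of $R$ of positive weight, and each element of $T$ has the same weight as the vertex of $R$ it covers. The same holds with $R$ and $S$ interchanged.*

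*(b) We have $c(R)=c(S)=\gamma$, and $c_{vw}=\min\{c_v,c_w\}$ for every edge $vw$.*

**Proof.** Each element of $T$ covers exactly one vertex of $R$, and these vertices are distinct. Lemma 1 and $c\ge0$ give
$$\gamma=c(T)\le c(R)\le\gamma,$$
where the last step holds because $R$ is a total matching. Equality throughout proves (a), and also $c(R)=\gamma$. Such a $T$ exists, since any vertex of $R$ lies in a tight total matching. The argument for $S$ is symmetric.

Every edge lies in a tight total matching, so by (a) it has the weight of one of its ends. By Lemma 1, this is the smaller of the two weights. ∎

**Theorem 2.** *The polytope $P_T(K_{r,s})$ is described by:*

- *the basic inequalities (1)–(3),*
- *the balanced biclique inequalities (4) with $|A|\geq 2$,*
- *the non-balanced lifted biclique inequalities (6).*

*Here $(A,B)$ ranges over the bicliques of $K_{r,s}$, with $A$ in either side. For $r,s\ge2$ this set of inequalities is non-redundant. For stars it becomes non-redundant when (1) is omitted at the vertices of degree one.*

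**Proof.** By Section 2 and Proposition 2, all these inequalities are valid and, with the stated exception, define facets. No two distinct ones are proportional. It remains to show that the fixed inequality $c^{\top}z\le\gamma$ is a positive multiple of (4) or (6).

*There are at most two positive weights.* Let $\theta_1<\dots<\theta_k$ be the positive weights, scaled so that $\theta_1=1$. Let $D_i$ be the set of elements of weight $\theta_i$. The linear map
$$\pi(z):=(z(D_1),\dots,z(D_k))$$
is onto $\mathbb R^k$. It sends the hyperplane $c^{\top}z=\gamma$ onto the hyperplane $\sum_i\theta_it_i=\gamma$, which has dimension $k-1$. The former is the affine hull of the tight total matchings. By Lemma 2(a), each of these is sent to one of the two points
$$p:=\pi(\chi[R]),\qquad q:=\pi(\chi[S]).$$
Hence $k-1=\dim\operatorname{aff}\{p,q\}$. So either $k=1$ and $p=q$, or $k=2$ and $p\ne q$.

*The form of the inequality.* Let $A\subseteq R$ and $B\subseteq S$ consist of the vertices of positive weight. If $k=1$, Lemma 2(b) says that the inequality is (4).

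If $k=2$, write $\theta_2=1+\mu$, and let $A_1\subseteq A$ and $B_1\subseteq B$ consist of the vertices of weight $\theta_2$. Lemma 2(b) gives
$$c^{\top}z=z(D(A,B))+\mu\,z(D(A_1,B_1)),\qquad \gamma=|A|+\mu|A_1|=|B|+\mu|B_1|.$$
Since $p\neq q$, we have $|A_1|\ne|B_1|$, and by symmetry we may assume $|A_1|>|B_1|$. Then $|A|<|B|$, and $\mu$ has the value given in (6).

*The remaining conditions in (5).* Suppose that one of them fails. Then two distinct vertices $u,u'$ of one side share a positive weight $\theta$ that no vertex of the other side has. Indeed, if $B_1=\emptyset$ and $|A_1|\geq2$, take them in $A_1$. If $A_1=A$, take them in $B\setminus B_1$, which is possible because $|B_1|<|A|<|B|$.

Let $C$ and $C'$ be the sets of elements of weight $\theta$ covering $u$ and $u'$, respectively. By Lemma 2(a), a tight total matching either has exactly one element in each of $C$ and $C'$, or has no element of weight $\theta$. So all tight total matchings satisfy the nontrivial equation $z(C)-z(C')=0$. Since $\gamma>0$, this contradicts (F). ∎

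We can now settle the statement of [3] as written.

**Corollary 1.** *Let $r\le s$. The inequalities (1)–(4), together with the inequalities (6) having $B_1=\emptyset$, describe $P_T(K_{r,s})$ if and only if $r\le2$ or $r=s=3$.*

**Proof.** An inequality (6) with $B_1\ne\emptyset$ requires $1\le|B_1|<|A_1|<|A|<|B|$. Such sets exist exactly when $r\ge3$ and $s\ge4$. Now apply Theorem 2, including its non-redundancy statement. ∎

**Remark 1.** The failure can also be checked directly. In $K_{3,4}$, with $R=\{v_1,v_2,v_3\}$ and $S=\{w_1,\dots,w_4\}$, put $x_u=\frac13$ for every vertex $u$, and
$$y_{v_1w_1}=y_{v_2w_1}=\tfrac13,\qquad y_{v_3w_2}=y_{v_3w_3}=y_{v_3w_4}=\tfrac16,$$
with $y=0$ elsewhere. The basic inequalities hold.

Consider an inequality of [3] on a biclique whose larger side has $\ell$ vertices. Its vertex coefficients add up to $2\ell$ and its right-hand side is $\ell$. So it asks that the sum of $y$ over the biclique be at most $\ell/3$.

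- For $\ell\le2$, the biclique contains at most $\ell$ edges of the support of $y$, which consists of two disjoint stars. Each has value at most $\frac13$.
- For $\ell=3$, some $w_j$ is omitted, so the sum is at most $\frac76-\frac16=1$.
- For $\ell=4$, the sum is at most $\frac76<\frac43$.

Thus the point satisfies the whole list of [3]. However, it violates the valid inequality (6) with $A=R$, $B=S$, $A_1=\{v_1,v_2\}$ and $B_1=\{w_1\}$:
$$z(D(R,S))+z(D(A_1,B_1))=\tfrac72+\tfrac53=\tfrac{31}{6}>5.$$

## 5. Conclusion and future works

The description of $P_T(K_{r,s})$ follows from one fact: on a non-basic facet, every tight total matching has the same positive weights, with multiplicities, as one of the two sides. In a general bipartite graph a total matching may contain vertices of both sides, and the exchange in Lemma 1 may then create adjacent vertices. It would be interesting to find other classes of graphs in which a similar exchange determines the edge coefficients of a facet from its vertex coefficients.
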